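# Nested Windows Determine the Leading Cache Constants of Unitary FFTs

Claude

*Autonomous unpublished manuscript*

## Abstract

Up to constant factors, a single FFT schedule can be optimal at every level of a memory hierarchy. Once leading constants are counted, the levels compete. We determine the resulting trade-off for programs that evaluate any network of bounded-size unitary gates for the DFT, with arbitrary layouts, copying and recomputation. The cost is the number of block loads. Write-backs and the allocation of blocks without live data are free.

The answer is a game in which nested windows slide along a line. A cache of size $M$ with block size $B$ contributes a window of length $\log M$ that advances by at most $\log(M/B)$ per move. Take a fixed number of caches whose sizes and block counts are polynomially related, and let $M\to\infty$ and $\log_M N\to\infty$. A vector of leading constants is then attainable by some program exactly when it is attainable in the game. Radix-2 Cooley–Tukey programs attain every such vector.

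The game also gives the optimal constant $\kappa(\tau)$ in the expected cost $\kappa(\tau)\frac NB\log_M N$ of a randomized cache-oblivious FFT, for every tall-cache condition $B\le M^\tau$ with $0\le\tau<1$. We prove that
$$\kappa(\tau)\ \ge\ \frac1{\ln(2-\tau)},$$
with equality if and only if $1/(1-\tau)$ is an integer.

## 1 Introduction

The Cooley–Tukey FFT [9] computes an $N$-point discrete Fourier transform (DFT) with $O(N\log N)$ operations. With a tall cache it needs $\Theta(\frac NB\log_M N)$ block transfers [2, 12]. The cache-oblivious FFT of Frigo et al. [10] meets this bound without knowing $M$ or $B$, and hence at all levels of a hierarchy together. These bounds leave open how many passes over the data are needed at each level.

Guo, Gao and Tang [11] touch on this question in their analysis of the parallel cache-oblivious algorithm PACO. They prove a lower bound of $(1-o(1))\frac NB\log_M N$ misses for the radix-2 graph without recomputation, and they point out that they claim no matching schedule. Three questions follow:

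- What is the right constant?
- Can it be attained at several levels at once?
- Can another factorization, or recomputation, do better?

**Problem setting.** We allow every factorization of the DFT into bounded-size unitary gates, evaluated in any order and any layout. One program is run against several caches, and we count its block loads on each. We ask which vectors of counts are possible, up to a factor $1+o(1)$.

A natural way to schedule a radix-2 FFT is to let each cache hold all items whose indices agree outside a window of consecutive binary digits. The windows are nested, and they move along the digits as the stages are performed. Consecutive positions of a window must share $\log B$ digits, so that the blocks written in one position can be read in the next.

A general program has no digits and no windows. Our main observation is that windows can nevertheless be recovered from it. We trace a random path backwards from one output, following squared amplitudes. The negative logarithm of the probability of visiting the current time segment behaves like the left end of a window.

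**Contributions.** All results are for the unitary programs and the load cost defined in Section 2.

- We characterize the attainable leading constants for every fixed hierarchy shape (Theorem 1). Other unitary factorizations, recomputation and randomization give no asymptotic advantage over windowed radix-2 schedules.
- For integer shapes, we show that the attainable region is a polyhedron generated by the cycles of a finite graph. A gcd condition decides when two levels can both be optimal (Corollaries 1 and 2).
- We express the optimal randomized cache-oblivious constant as a limit of game values for every exponent $\tau$. We find exactly when it equals $1/\ln(2-\tau)$ (Theorem 2).

## 2 Model and Main Result

Logarithms are binary unless written $\ln$. We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. Let $N=2^n$, and let $F=N^{-1/2}(e^{-2\pi\mathrm i jk/N})_{j,k}$ be the normalized DFT matrix.

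**Programs.** A *unitary network* is an acyclic circuit whose gates are unitary matrices of bounded dimension. Each wire ends at one gate or is a sink. The sources are the $N$ inputs $x_j$ and any number of zero wires. Among the sinks, $N$ carry the entries of $Fx$.

An *FFT program* is a straight-line program that evaluates such a network. Every value it stores is a fixed nonzero multiple of a wire value. An instruction does one of three things:

- it copies or rescales one value;
- it writes a zero source;
- it reads the input wires of a gate and writes some of its output wires.

Gates may be evaluated repeatedly, and any memory cells may be used. The input starts in an aligned array, and all outputs must be in memory at the end. Bounded-radix Cooley–Tukey and split-radix algorithms are examples. A *randomized* program is a distribution over programs, and its cost is the expected cost.

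**Caches.** A cache $(M,B)$, with $M$ and $B$ powers of two, holds $M/B$ aligned blocks of $B$ cells and starts empty. Every cell used by an instruction must be resident. A block is *live* if it holds a value that will be read later.

Bringing a live block into the cache is a *load*. Evictions and bringing in other blocks are free. This is the number of block reads in the external-memory model [2]. Let $Q(M,B)$ be the number of loads under optimal replacement, and let
$$P(M,B)=\frac BN\,Q(M,B)$$
be the number of *passes*. A cache with one-cell blocks can simulate larger blocks, so $P(M,1)\le P(M,B)$.

**The window game.** A *shape* consists of reals $0<m_1<\dots<m_L$ and $0<g_i\le m_i$. A *state* is a vector $a\in\mathbb R^L$ for which the windows $(a_i,a_i+m_i]$ are nested, that is,
$$0\le a_i-a_l\le m_l-m_i\qquad(i<l).\tag{1}$$

A *move of height $j$* takes a state $a$ to a state $a'$ with
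$$0\le a_i'-a_i\le g_i\quad(i\le j),\qquad a_i'=a_i\quad(i>j).$$

A *plan* is a finite sequence of moves. Its *progress* $D$ is the increase of $a_1$. Its *cost at level $i$*, written $c_i$, is the number of moves of height at least $i$. A *cycle* is a plan from $(0,\dots,0)$ to $(D,\dots,D)$ with $D>0$. Define
$$\mathcal R=\operatorname{closure}\{v\in\mathbb R^L:\text{ some cycle has }c_i/D\le v_i\text{ for all }i\}.$$
Cycles can be repeated and concatenated, so $\mathcal R$ is convex.

**Theorem 1 (Main result).** *Fix a shape. Consider a sequence of instances, each consisting of a length $N$, a scale $u$ and caches $(M_i,B_i)_{i\le L}$, such that*
$$u\to\infty,\qquad \frac nu\to\infty,\qquad \frac{\log M_i}u\to m_i,\qquad \frac{\log(M_i/B_i)}u\to g_i .$$
*For $v\in\mathbb R^L$, the following are equivalent.*

*(a) $v\in\mathcal R$.*

*(b) There are deterministic radix-2 Cooley–Tukey programs, using $O(N\log N)$ instructions and $O(N)$ memory, with $P(M_i,B_i)\le(v_i+o(1))\,n/u$ for all $i$.*

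*(c) There are randomized FFT programs with $P(M_i,1)\le(v_i+o(1))\,n/u$ and $P(M_i,B_i)=O(n/u)$ for all $i$.*

Condition (c) asks for a leading constant only at block size one. Being optimal within any constant factor for large blocks already restricts the constants attainable for small ones.

**Cache-oblivious programs.** Fix $0\le\tau<1$ and put $\theta=1-\tau$. Let $\kappa(\tau)$ be the infimum of the numbers $\kappa'$ with the following property. There are a constant $C$ and one randomized FFT program for each $N$ such that
$$P(M,B)\le\kappa'\log_MN+C\qquad\text{whenever } C\le M\le N\text{ and }B\le M^\tau.$$

The corresponding game has a window of every length $x\in[1,\Lambda]$.

- A state is a nonincreasing 1-Lipschitz function $a(x)$.
- A move of *reach* $s\in[1,\Lambda]$ takes a state $a$ to a state $a+d$, where $0\le d(x)\le\theta x$, and $d(x)=0$ for $x>s$.
- A cycle goes from $a\equiv0$ to $a\equiv D>0$.

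Let $\rho(\Lambda)$ be the infimum, over cycles, of the sum of the reaches divided by $D$.

**Theorem 2 (Cache-oblivious constant).** *For every $0\le\tau<1$,*
$$\kappa(\tau)=\lim_{\Lambda\to\infty}\frac{\rho(\Lambda)}{\ln\Lambda}.$$
*With $\Delta=\min_{q\in\mathbb Z}|1-q\theta|$,*
$$\frac1{\ln(1+\theta)-\Delta\theta^2/192}\ \le\ \kappa(\tau)\ \le\ \frac1{\ln\bigl(1+1/\lceil1/\theta\rceil\bigr)}.$$
*In particular, $\kappa(\tau)=1/\ln(2-\tau)$ if and only if $1/(1-\tau)$ is an integer.*

Thus $\kappa(0)=\log e\approx1.443$, and the usual condition $M\ge B^2$ gives $1/\ln(3/2)\approx2.466$. Under $M\ge B^3$, the constant is strictly larger than $1/\ln(5/3)$.

**Scope of optimality.** The strict ideal-cache model of [10, 11] also charges for bringing in a block that is not live. All our lower bounds hold there unchanged. Our constructions can cost twice as much there, so the matching statements concern loads.

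## 3 From Window Plans to FFT Programs

### 3.1 Greedy Moves

For $a\in\mathbb R^L$, define $A_ja\in\mathbb R^L$ by $(A_ja)_i=a_i$ for $i>j$, and
$$(A_ja)_i=\min_{1\le l\le L}\bigl(a_l+g_l\mathbf 1_{l\le j}+(m_l-m_i)_+\bigr)\qquad(i\le j).\tag{2}$$
The map $A_j$ is monotone, and it commutes with adding the same constant to every coordinate.

**Lemma 1 (Greedy moves and closing).** *If $a$ is a state, then $a\mapsto A_ja$ is a move of height $j$, and $A_ja$ dominates the result of every other such move coordinatewise. Every plan from the zero state with positive progress extends to a cycle with the same progress, using at most $\lceil m_L/\min_i g_i\rceil$ further moves.*

*Proof.* Condition (1) says that $a_i\le a_l+(m_l-m_i)_+$ for all $i,l$. The numbers $(m_l-m_i)_+$ satisfy the triangle inequality. Hence formula (2), applied to every $i$, gives the largest state that is at most $(a_l+g_l\mathbf 1_{l\le j})_l$. This state is at least $a$, so it agrees with $a$ for $i>j$. This proves the first claim.

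For the second, repeat the height-$L$ move $a_i\leftarrow\min(a_i+\min_l g_l,\ a_1)$. It preserves (1), and initially $a_1-a_i\le m_L$. ∎

### 3.2 The Windowed Scheduler

The radix-2 FFT has $n$ stages. Stage $p$ applies butterflies to pairs of items whose logical indices differ only in digit $p$. A bit reversal follows the last stage. Our layouts assign logical digits to address bits. Changing a layout is cheap, as Appendix A proves.

**Lemma 2 (Digit permutations).** *For every integer $k\ge1$, any permutation of the address bits can be performed by one program that copies the array $2k$ times. It takes at most $2k$ passes on every cache with $B\le N$ and $M\ge4B^{1+1/k}$.*

**Proposition 1 (Realizing a plan).** *Consider a shape with integer lengths $m_1<\dots<m_L<n$, a plan with any initial state and progress at least $n-m_1$, and an integer $k\ge1$. There is a radix-2 program with $O(N(n+c_1+k))$ instructions and $O(N)$ memory such that*
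$$P(M,B)\le c_i+1+4k$$
*whenever $M\ge6\cdot2^{m_i}$, $\ \log B\le m_i-g_i$, and $M\ge4B^{1+1/k}$.*

*Proof.* **Digits.** Translate the plan by an integer so that the first integer in the initial innermost window is $1$. Let each integer $p$ represent digit $p$ modulo $n$. Window $i$ then represents exactly $m_i$ digits. Add a fixed window $L+1$ containing all $m_{L+1}=n$ digits.

Since $g_1\le m_1$, the positions of window 1 cover $1,\dots,n$ without gaps. Assign stage $p$ to the first state whose innermost window contains $p$.

A *level-$i$ run* is a maximal interval of states not separated by a move of height at least $i$. There are $c_i+1$ such runs, and window $i$ is fixed during each. A *tile* of the run is a set of $2^{m_i}$ items obtained by fixing all digits outside that window. The stages of the run act independently on its tiles.

**Layouts.** At a move, the overlaps between old and new windows are nested. Associate with the move a layout whose lowest address bits are the digits of the level-1 overlap, followed by the remaining digits of the level-2 overlap, and so on. For the initial and final layouts, use the windows themselves in place of overlaps.

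**Recursion.** For each $2\le i\le L+1$, reserve two buffers of $2^{m_i}$ cells at workspace addresses $[2\cdot2^{m_i},4\cdot2^{m_i})$. These ranges are disjoint. A *level-$i$ task* carries one tile through one level-$i$ run, from a source array to a destination array.

1. If $i=1$, copy the tile to the destination and perform the assigned stages there, in increasing order.
2. Otherwise, split the run into level-$(i-1)$ runs $I_1,\dots,I_r$. Let $X_0$ be the source and $X_r$ the destination. Let $X_1,\dots,X_{r-1}$ alternate between the two level-$i$ buffers. Buffer $X_h$ stores the current tile in the layout of the move between $I_h$ and $I_{h+1}$.
3. For $h=1,\dots,r$, carry each subtile of $I_h$ from $X_{h-1}$ to $X_h$ by a level-$(i-1)$ task.

The program permutes the input into the initial layout and executes the level-$(L+1)$ task. It then permutes the result into natural order. Independence of the tiles gives correctness. Between the two permutations, every item is copied once per state.

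**Loads.** Every level-$i$ overlap contains at least $\lfloor m_i-g_i\rfloor\ge\log B$ digits. So the tile of a level-$i$ task occupies whole blocks in both its source and its destination. Apart from these, the task touches only the first $4\cdot2^{m_i}$ workspace cells. Everything it touches therefore fits in the cache.

Of those blocks, only the source blocks are live when the task begins. The task costs at most $2^{m_i}/B$ loads, so each run costs at most one pass. Lemma 2 adds at most $4k$ passes. ∎

In the strict ideal-cache model, the workspace prefix can stay resident and the destination blocks are charged too. This is the factor of two mentioned in Section 2.

## 4 From FFT Programs to Window Plans

We now extract a random plan from an arbitrary program. The next statement involves no limits.

**Proposition 2 (Extracting a plan).** *Fix an FFT program and caches $(M_i,B_i)_{i\le L}$ with $M_1<\dots<M_L$. Put $\bar P=\sum_iP(M_i,B_i)$, and let $K\ge1$ be an integer with $KM_L\le N$. Define $A_j$ using the shape $m_i=\log M_i$, $g_i=\log(M_i/B_i)$.*

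*There is a random sequence of vectors $a(0),\dots,a(T)$, with heights $j_t$ and errors $\varepsilon_t\ge0$, such that*
$$a(0)=0,\qquad a_1(T)=n-m_1,\qquad a(t)\le A_{j_t}a(t-1)+\varepsilon_t\mathbf 1,\tag{3}$$
*and*
$$\mathbb E\,\#\{t:j_t\ge i\}\le P(M_i,1)+\frac{3\bar P}K,\qquad \mathbb E\sum_t\varepsilon_t\le(6L^2+18LK)\bar P.\tag{4}$$

The proof occupies the rest of this section.

### 4.1 A Random Chain

For an output $\xi$ and a wire $w$, let $\alpha_{\xi,w}$ be the coefficient with which a perturbation of $w$ reaches $\xi$. Unitarity gives two facts.

- At each gate, $\sum_w|\alpha_{\xi,w}|^2$ is the same over the input wires as over the output wires.
- For each wire, $\sum_\xi|\alpha_{\xi,w}|^2\le1$.

Add an uncharged prologue that writes the input array. A *record* is a value written to a particular cell by a particular instruction. It exists until that cell is overwritten.

Choose $\xi$ uniformly, and start at a fixed final record of output $\xi$. Go to the instruction that wrote the current record.

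- If it is a copy, continue with the record it read.
- If it evaluates a gate, continue with the record it read for input wire $w$, chosen with probability proportional to $|\alpha_{\xi,w}|^2$.

Call the resulting sequence of records and instructions the *chain*.

By the first fact and backward induction on the network, the chain uses wire $w$ with conditional probability $|\alpha_{\xi,w}|^2$. Every entry of $F$ has squared modulus $1/N$. Hence, for each $\xi$, the chain ends in the prologue at a uniformly random input. By the second fact,
$$\Pr[\text{a given record is on the chain}]\le1/N.\tag{5}$$

### 4.2 Nested Segments

Put $\lambda_i=M_i/B_i$. Fix an optimal strategy for each cache, and place all loads and instructions on one timeline. Make an *$l$-cut* after every $K\lambda_l$-th load of cache $l$.

The *level-$i$ segments* are the pieces of the program between $l$-cuts with $l\ge i$. They are nested across levels. The $M_l$ are distinct powers of two, and $\bar P\ge1$. So the number of level-$i$ segments satisfies
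$$S_i\le1+\sum_{l\ge i}\frac{\bar PN}{KM_l}\le\frac{3\bar PN}{KM_i}.\tag{6}$$
Divide the prologue into additional level-$i$ segments, each writing $M_i$ consecutive inputs. These are not counted in $S_i$.

A non-prologue level-$i$ segment *fetches* the blocks that are in cache $i$ at its start or are loaded into that cache during it. It fetches at most $2K\lambda_i$ blocks. If it touches a block that was live at its start, then it fetches that block.

An *exposure* is a pair consisting of such a segment and a record that exists at its start in a fetched block. A segment has at most $2KM_i$ exposures. By (6), each level has at most $6\bar PN$ exposures.

Let $q_\xi(\sigma)$ be the conditional probability that the chain contains an instruction of segment $\sigma$. A chain that visits a non-prologue segment leaves it through an exposed record. So (5) gives
$$\mathbb E_\xi\,q_\xi(\sigma)\le2KM_i/N.\tag{7}$$
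A level-$i$ prologue segment has $q_\xi(\sigma)=M_i/N$ exactly.

### 4.3 Positions and Heights

A *transition* occurs when the chain passes to an earlier level-1 segment. Its height is the largest level whose segment changes. Let $\sigma_i(t)$ be the level-$i$ segment after $t$ transitions, and define
$$a_i(t)=-\log q_\xi(\sigma_i(t)).$$
The starting instruction is determined by $\xi$, so $a(0)=0$. The chain ends in the prologue, so $a_1(T)=n-m_1$.

A transition of height at least $i$ uses a record that exists at the start of a level-$i$ segment and is read in it. Consider an optimal strategy for the cache $(M_i,1)$. Such a record is either resident at the start of the segment or loaded during it. There are thus at most $M_iS_i+Q(M_i,1)$ such segment–record pairs. Equations (5) and (6) give the first bound in (4).

### 4.4 The Window Constraints Hold up to Small Errors

We drop the subscript $\xi$ and use the inequality
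$$x\log_+(y/x)\le y\qquad(x,y>0).\tag{8}$$

**Nesting.** If $l\le i$, then $\sigma_l\subseteq\sigma_i$, and so $a_i\le a_l$. If $l>i$, then
$$a_i\le a_l+(m_l-m_i)+\log_+\frac{q(\sigma_l)M_i}{q(\sigma_i)M_l}.\tag{9}$$
The last term depends only on $\xi$, $l$ and $\sigma_i$, and it vanishes in the prologue. Charge it once for each level-$i$ segment visited.

Segment $\sigma_i$ is visited with probability $q(\sigma_i)$. By (8), its expected charge given $\xi$ is at most $q(\sigma_l)M_i/M_l$. By (6) and (7), the expected total for one pair $(i,l)$ is at most
$$S_i\cdot 2KM_i/N\le6\bar P.$$

**Sliding.** Suppose the chain passes from a level-$l$ segment $\sigma$ to an earlier one $\sigma'$, through a record in block $b$ of cache $l$. Let $r\ge1$ count the level-$l$ segments after $\sigma'$, up to and including $\sigma$, that touch $b$.

The triple $(\sigma,b,r)$ determines $\sigma'$, because $\sigma'$ also touches $b$. Let $p(\sigma,b,r)$ be the conditional probability that the chain leaves $\sigma$ with these values of $b$ and $r$. Then $q(\sigma')\ge p(\sigma,b,r)$. The increase of $a_l$ therefore satisfies
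$$\log\frac{q(\sigma)}{q(\sigma')}\le g_l+r+\log_+\frac{2^{-r}q(\sigma)}{\lambda_l\,p(\sigma,b,r)}.\tag{10}$$

Each input block is written within one prologue segment, so none of the $r$ counted segments lies in the prologue. Each of them touches $b$ while the record is still to be read, and hence exposes the record. A record occurs at most once on the chain. By (5), the expected sum of the terms $r$ is at most $6\bar P$.

For the last term of (10), apply (8). Then sum over $r\ge1$ and over the at most $2K\lambda_l$ blocks fetched by $\sigma$. The expected total is at most
$$2K\sum_\sigma\mathbb E_\xi\,q(\sigma)\le12K\bar P,$$
where the sum runs over non-prologue segments.

**Combining the constraints.** For a transition of height $j$, let $\varepsilon_t$ be the sum of

- the last terms of (9), at the new segments, over $i\le j$ and $l>i$;
- the last two terms of (10), over $l\le j$.

Coordinates above $j$ do not change. For $i\le j$ and every $l$, the nesting and sliding inequalities give
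$$a_i(t)\le a_l(t-1)+g_l\mathbf 1_{l\le j}+(m_l-m_i)_++\varepsilon_t.$$
Minimizing over $l$ gives (3). Adding the expected charges gives the second bound in (4). This proves Proposition 2. ∎

## 5 Analysis and Optimality

### 5.1 Finite Hierarchies

*Proof of Theorem 1.* **(a) implies (b).** Fix $\epsilon\in(0,1)$ and a cycle with $c_i/D\le v_i+\epsilon$. Put $\delta=\frac\epsilon2\min_i g_i/m_i$. Use the lengths and limits
$$m_i^*=\lfloor(1-\delta)um_i\rfloor,\qquad g_i^*=(1-\epsilon)ug_i,$$
and multiply all positions in the cycle by $(1-\epsilon)u$.

For all sufficiently late instances the windows remain nested, because $\delta<\epsilon$. Also $6\cdot2^{m_i^*}\le M_i$ and
$$m_i^*-g_i^*\ge u(m_i-g_i)+\epsilon ug_i/2-1\ge\log B_i.$$
Since every $g_i$ is positive, some fixed $k$ satisfies $M_i\ge4B_i^{1+1/k}$ for all $i$.

Repeat the cycle until its progress reaches $n$. Proposition 1 gives
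$$P(M_i,B_i)\le\frac{v_i+\epsilon}{1-\epsilon}\cdot\frac nu+O_\epsilon(1).$$
Let $\epsilon$ tend to zero slowly enough along the sequence.

**(b) implies (c).** This follows from $P(M,1)\le P(M,B)$.

**(c) implies (a).** Apply Proposition 2 with $K=\lceil\sqrt u\rceil$. Its bounds are linear in the costs, so they also hold for randomized programs.

Divide positions and errors by $u$, and replace the resulting shape by the limiting shape. The replacement adds an error $o(1)$ per transition. We have $\mathbb ET=O(n/u)$ and $\bar P=O(n/u)$, so the total expected error is $o(n/u)$.

Now make the greedy moves $A_{j_1},\dots,A_{j_T}$ from the zero state. These maps are monotone and commute with constants. By (3) and induction, the greedy state dominates the extracted vector minus the accumulated error. Close the plan using Lemma 1. We obtain a random plan, which is a cycle whenever $D>0$, with
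$$\mathbb ED\ge(1-o(1))\,n/u,\qquad\mathbb Ec_i\le(v_i+o(1))\,n/u.$$

For a weight vector $\eta\ge0$, put $\mu=\inf_{z\in\mathcal R}\eta\cdot z$. Every outcome satisfies $\eta\cdot c\ge\mu D$. Taking expectations and limits gives $\eta\cdot v\ge\mu$. The set $\mathcal R$ is closed, convex and closed upwards, so $v\in\mathcal R$. ∎

For one cache, $\mathcal R=[1/g_1,\infty)$. The optimum in the regime of Theorem 1 is therefore
$$(1+o(1))\,\frac NB\log_{M/B}N.$$
So the lower bound of [11] is not attained when $B$ is a fixed positive power of $M$. By Theorem 2, no cache-oblivious program attains it for all $M$, even when $B=1$.

For an integer shape, greedy moves keep the positions integral. Form a finite directed graph whose vertices are the gap vectors $(a_i-a_{i+1})_{i<L}$ reachable from zero, and whose edges are the greedy moves. Each edge carries a cost vector and a progress.

**Corollary 1 (Polyhedral form).** *For an integer shape, $\mathcal R$ is the sum of the nonnegative orthant and the convex hull of the vectors $c/D$ of the simple directed cycles of this graph with $D>0$.*

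*Proof.* Repeat a cycle of the game many times, and replace its moves by greedy moves of the same heights. This keeps the costs and does not decrease the progress. The resulting walk splits into simple directed cycles and a path of bounded length. Directed cycles without progress only add cost. This gives one inclusion.

For the other, reach a simple directed cycle, repeat it many times, and close the plan by Lemma 1. ∎

**Corollary 2 (Two levels).** *For an integer shape with $L=2$, both levels can be optimal, meaning $(1/g_1,1/g_2)\in\mathcal R$, if and only if*
$$g_1\le g_2\qquad\text{and}\qquad\gcd(g_1,g_2)\ge g_2-(m_2-m_1).$$

*Proof.* Put $d=\gcd(g_1,g_2)$. If the conditions hold, take $a_1=tg_1$ and $a_2=g_2\lfloor a_1/g_2\rfloor$ for $t=0,1,\dots,g_2/d$. Then $0\le a_1-a_2\le g_2-d\le m_2-m_1$, and $a_2$ changes by $0$ or $g_2$ per step. This is a cycle with the required costs.

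Conversely, every $v\in\mathcal R$ has $v_i\ge1/g_i$. By Corollary 1, if both equalities hold then one simple directed cycle attains them. On it, every move advances $a_1$ by $g_1$, and every move of height 2 advances $a_2$ by $g_2$. From $c_1\ge c_2$ we get $g_1\le g_2$.

As the cycle is repeated, $a_1-a_2$ takes at least $g_2/d$ distinct values, all congruent modulo $d$. They lie in $[0,m_2-m_1]$, so $m_2-m_1\ge g_2-d$. ∎

In units of $u$, the right side of the gcd condition is $\log(M_1/B_2)$.

For example, let $B_1=B_2=1$ and $M_2=M_1^{3/2}$, so that $m=g=(2,3)$. Moves of heights 1 and 2 make progress at most 1 and 2, which gives $D\le c_1+c_2$. The greedy cycles with heights $(2)$ and $(1,2)$ attain $(\frac12,\frac12)$ and $(\frac23,\frac13)$. Hence
$$\mathcal R=\{v:\ v_1\ge\tfrac12,\ v_2\ge\tfrac13,\ v_1+v_2\ge1\}.$$
Even a program that knows both caches asymptotically loses a factor of at least $6/5$ on one of them.

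### 5.2 The Cache-Oblivious Constant

For a cycle of the continuous game, let $c(x)$ be the number of moves of reach greater than $x$. The sum of the reaches is $\int_0^\infty c(x)\,dx$.

A discrete plan with $m_1=1$ and $g_i=\theta m_i$ becomes a continuous plan by linear interpolation. A move of height $j$ gets reach $m_{j+1}$, or reach $m_L$ if $j=L$.

**Proposition 3 (Limit formula).** $\kappa(\tau)=\lim_{\Lambda\to\infty}\rho(\Lambda)/\ln\Lambda$.

*Proof.* Let $\kappa'>\kappa(\tau)$, and fix $L$. Apply Theorem 1 with
$$m_i=i,\quad g_i=\theta i,\quad M_i=2^{iu},\quad B_i=2^{\lfloor\tau iu\rfloor},\quad n=u^2.$$
Programs with a constant smaller than $\kappa'$ exist, so some cycle has $c_i\le\kappa'D/i$ for all $i$. After interpolation,
$$c(x)\le\kappa'D/\lfloor x\rfloor\qquad(1\le x<L).\tag{11}$$
The sum of its reaches is at most $\kappa'D(\ln L+2)$. Restricting the range of lengths shows that $\rho$ is nondecreasing. Thus $\limsup\rho(\Lambda)/\ln\Lambda\le\kappa(\tau)$.

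For the other direction, put $\rho_*=\liminf\rho(\Lambda)/\ln\Lambda$, and fix $\epsilon\in(0,1)$. Given $n$, choose $\Lambda>n$ and a cycle such that
$$\int_0^\infty c\le(\rho_*+\epsilon)\,D\ln(\Lambda/n).$$
Choose $y\in[1,\Lambda/n]$ with $\ln y$ uniformly distributed. For $x=1,\dots,n-1$, place a window of length $x$ at position $(1-\epsilon)a(xy)/y$. These windows are nested, and window $x$ slides by at most $(1-\epsilon)\theta x$ per move. Give a move of reach $s$ the height $\min(n-1,\lfloor s/y\rfloor)$, and discard moves of height zero.

Repeat this plan periodically in both directions. Its period is $D'=(1-\epsilon)D/y$. Choose $z$ uniformly in $[0,D')$, and keep the moves that start with $a_1\in[z,z+n)$. They form a plan with progress at least $n-1$.

Each move of the cycle is kept $n/D'$ times on average. Therefore
$$\mathbb Ec_x\le\frac n{(1-\epsilon)D\ln(\Lambda/n)}\int_1^{\Lambda/n}c(xy)\,dy\le\frac{\rho_*+\epsilon}{1-\epsilon}\cdot\frac nx.$$

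Apply Proposition 1 with a fixed $k$ such that $\tau(1+1/k)<1$. For a cache with $B\le M^\tau$ and $M\le N$, use level $x=\log M-3$. When $M$ exceeds a constant depending on $\epsilon$ and $\tau$, we have $\log B\le(\tau+\epsilon\theta)x$, and all hypotheses hold. Hence
$$P(M,B)\le\frac{\rho_*+\epsilon}{1-\epsilon}\cdot\frac n{\log M-3}+4k+1.$$
It follows that $\kappa(\tau)\le\rho_*$. ∎

### 5.3 Upper Bound

Put $\gamma=1+\theta$.

**Proposition 4 (A counter plan).** *If $\theta=1/k$ for an integer $k$, then $\rho(\gamma^h)\le h+k$ for every integer $h\ge1$.*

*Proof.* Use windows of lengths $\gamma^i$, indexed by $i=0,\dots,h$. Measure the gap $z_i=a_i-a_{i+1}$ in units of $\theta^2\gamma^i$. The nesting condition becomes $0\le z_i\le k$.

Start from zero. At each step, take the smallest $j$ with $z_j=0$, or $j=h$ if there is none. Slide every window $i\le j$ by exactly $\theta\gamma^i$. This lowers each $z_i$ with $i<j$ by one unit, and it raises $z_j$ to $k$ if $j<h$. The move is therefore legal.

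After progress $D$, we have $\theta\gamma^ic_i=a_i\le D$. The reaches of the interpolated plan sum to
$$c_0+\sum_{i<h}(\gamma^{i+1}-\gamma^i)c_i\le(k+h)D.$$
Close the plan by Lemma 1, and let $D\to\infty$. ∎

A plan that is legal for $1/\lceil1/\theta\rceil$ is also legal for $\theta$. Propositions 3 and 4 thus give the upper bound in Theorem 2.

### 5.4 Lower Bound

In an ideal plan, every move slides each window as far as its reach allows. The normalized gap between two nearby windows is then filled in one step and drained in steps of size $\theta$. This forces $1/\theta$ to be an integer. We make the obstruction quantitative.

**Proposition 5 (Lower bound).** $\kappa(\tau)\ge1/(\ln\gamma-\Delta\theta^2/192)$.

*Proof.* Fix $\kappa'>\kappa(\tau)$. For large $L$, take a cycle satisfying (11). Let move $t$ have reach $s_t$ and displacement $d_t$.

**Unused displacement.** The function $d_t$ is a difference of two nonincreasing 1-Lipschitz functions, so it is 1-Lipschitz. For $x\le L/\gamma$ this gives
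$$d_t(x)\le d_t^*(x):=\min\bigl(\theta x,\ (s_t-x)_+\bigr).$$
The total unused displacement is
$$U(x):=\sum_t\bigl(d_t^*(x)-d_t(x)\bigr)=\int_x^{\gamma x}c(s)\,ds-D.\tag{12}$$

**Two nearby windows.** Put $\nu=(1-\theta/12)^{-1}$, so that $1<\nu<\gamma$ and $\gamma\nu<4$. Fix $x\in[1,L/4]$, and consider
$$z=\frac{a(x)-a(\nu x)}{(\nu-1)x}\in[0,1].$$
Call $(d_t^*(x)-d_t^*(\nu x))/((\nu-1)x)$ the *ideal change* of $z$ in move $t$. Let $e_t$ be its distance from the actual change. Then
$$\sum_te_t\le\frac{U(x)+U(\nu x)}{(\nu-1)x}.\tag{13}$$

Classify the moves by reach.

| Reach | Class | Ideal change |
|---|---|---|
| $s\le x$ | idle | $0$ |
| $\nu x<s\le\gamma x$ | filling | $+1$ |
| $s>\gamma\nu x$ | draining | $-\theta$ |
| otherwise | exceptional | not used |

Read the moves cyclically. Take two consecutive filling moves $t,t'$ with no exceptional move between them. After $t$ we have $z\ge1-e_t$, and before $t'$ we have $z\le e_{t'}$. Between them, $z$ therefore drops by an amount in $[1-e_t-e_{t'},1]$.

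If $q$ draining moves lie between them, the ideal drop is $q\theta$. So the errors from $t$ through $t'$ sum to at least $|1-q\theta|\ge\Delta$.

Each error is counted at most twice. The number of such pairs is at least the number of filling moves minus the number of exceptional moves. With (13), this yields
$$\Delta(\nu-1)\bigl[2c(\nu x)-2c(\gamma x)-c(x)+c(\gamma\nu x)\bigr]\le\frac{2\bigl(U(x)+U(\nu x)\bigr)}x.\tag{14}$$

**Averaging over lengths.** Let $C=\int_1^Lc\le\kappa'D(\ln L+1)$. By (11), uniformly for $b\in[1,4]$,
$$\int_1^{L/4}c(bx)\,dx=C/b+O(D).$$
Here and below, implied constants do not depend on $L$. By (12), for $b\in\{1,\nu\}$,
$$\int_1^{L/4}\frac{U(bx)}x\,dx=C\ln\gamma-D\ln L+O(D).$$
Moreover $\nu-1\ge\theta/12$, and
$$\frac2\nu-\frac2\gamma-1+\frac1{\gamma\nu}=\frac\theta\gamma-\frac\theta{12}\Bigl(2+\frac1\gamma\Bigr)\ge\frac\theta4.$$
Integrating (14) over $[1,L/4]$ now gives
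$$\frac{\Delta\theta^2}{48}\,C\le4(C\ln\gamma-D\ln L)+O(D).$$
Equivalently, $C(\ln\gamma-\Delta\theta^2/192)\ge D\ln L-O(D)$. The factor in parentheses is positive. Insert the upper bound on $C$, let $L\to\infty$, and then let $\kappa'$ decrease to $\kappa(\tau)$. ∎

Since $\Delta=0$ exactly when $1/\theta$ is an integer, Propositions 3–5 prove Theorem 2.

### 5.5 Related Work

| Work | Computation | Caches | Precision |
|---|---|---|---|
| Hong–Kung [12], Aggarwal–Vitter [2] | FFT graph | one | constant factors |
| Frigo et al. [10] | recursive FFT | all tall caches | constant factors |
| Guo–Gao–Tang [11] | radix-2 graph, no recomputation | one | lower-bound constant 1 |
| Bender et al. [4] | searching | all block sizes | optimal constant $\log e$ |
| This paper | unitary FFT programs | every fixed shape | all attainable leading constants for loads |

Cutting an execution into segments is the method of Hong and Kung [12]. Ranjan, Savage and Zubair [15] sharpened the boundary estimates for the FFT graph, and [11, Appendix D.4] derives its constant from their work. Savage [16] extended the pebbling model to memory hierarchies. Johnson and Frigo [13] stress that optimality of the cache-oblivious FFT ignores constants that matter in practice.

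Brodal and Fagerberg [6] proved a trade-off between small and large block sizes for cache-oblivious sorting. Bender et al. [4] found the constant $\log e$ for cache-oblivious searching. Their result is the closest published precedent for Theorem 2, and it also averages over scales. The same number appears in the interval-splitting problem of de Bruijn and Erdős [7]. Bilardi and Peserico [5] showed that some computations have no schedule that is optimal, even up to constant factors, on all hierarchies.

Ailon [3] used the entropy of squared amplitudes to bound the number of unitary gates for the DFT. Random paths with squared-amplitude marginals are familiar from hidden-variable models of quantum circuits [1]. Performing FFT stages between address-bit permutations is standard in out-of-core algorithms [8]. The step added here is Proposition 2, which recovers a single window plan for all levels from such a path.

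### 5.6 Limitations

The lower bounds require a unitary network. OpenAI's preprint [14] gives exact DFT algorithms with $o(N\log N)$ operations and unrestricted coefficients, and we make no claim about such algorithms.

The matching upper bounds count loads, and they treat addresses and twiddle factors as part of the straight-line program. Theorem 1 fixes the shape before taking limits. Theorem 2 uses randomization. When $1/(1-\tau)$ is not an integer, it gives a limit formula and bounds, but no closed form.

### 5.7 Conclusion

For unitary FFT programs on a fixed hierarchy shape, the leading constants of the load counts are those of a one-dimensional window game. Two questions remain open: whether $\kappa(\tau)$ has a closed form between the exponents $1-1/k$, and which game describes caches that charge for every allocation.

## Appendix A. Digit Permutations

*Proof of Lemma 2.* Number the address bits from the least significant. Every permutation is a product of two involutions. For each of them, sort its disjoint transpositions by their smaller element and deal them in rotation into $k$ classes. This gives $2k$ involutions $\pi$, each satisfying
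$$|E_\beta|\le\beta+\lceil\beta/k\rceil,\qquad E_\beta=\{1,\dots,\beta\}\cup\pi\{1,\dots,\beta\},$$
for every $\beta\le n$.

Perform each $\pi$ by copying to a second array. Order the bit positions as $1,\pi(1),2,\pi(2),\dots$, omitting repetitions. Enumerate the source addresses with earlier positions varying faster.

For $B=2^\beta$, the enumeration splits into consecutive groups in which exactly the bits of $E_\beta$ vary. Each group has at most $2B^{1+1/k}$ items and occupies whole blocks in both arrays. Its source and destination blocks fit in the cache together. Only the source blocks are live when the group begins. Each copy therefore takes at most one pass. ∎
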